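# The Price of Deactivating Agents in Remote Empirical Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote empirical coordination, several agents observe an action through independent copies of a noisy channel and help a second node to match a target joint distribution. Mylonakis, Stavrou and Skoglund gave a scheme with one active agent and suggested that deactivating the others is optimal. We determine, up to constant factors, the worst-case ratio between the minimum sum rates of $L$ agents and of $M>L$ agents, over all targets that one agent can achieve. Let $k$ be the size of the common alphabet of the action and the observations. For $k=2$ the ratio is at most $10/3$. For $k\ge3$ and unrestricted channels it is unbounded for every $L$. For $k\ge3$ and transition probabilities at least a fixed $\alpha\in(0,1/k)$, it is unbounded when $L\le k-2$ and of order $(M/L)^{(k-3)/2}$ when $L\ge k-1$, with constants depending only on $k$ and $\alpha$. The upper bounds hold at every fidelity $\Delta$. On large alphabets, every finite nonincreasing profile of sum rates occurs approximately, up to scale.

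## I. Introduction

Networks of sensors and autonomous devices often have to act in step with a phenomenon that none of them sees exactly. When the devices share a communication budget, the designer must decide how many of them to use. One active device is the simplest choice, and it is useful to know how much that choice can cost.

Compression from a noisy observation goes back to [2], and its version with many observers is the CEO problem [3]. Exact sum rates are known for Gaussian sources [4], for an erasure model [5] and under logarithmic loss [6]. The work in [7] compares distributed agents with cooperating ones, and [8] studies how many sensors should share a fixed capacity. A recent result for two binary terminals identifies a regime where one active encoder is optimal [9].

Empirical coordination [10] replaces the distortion constraint by a target for the joint type. Its imperfect version [11], inspired by [12], tolerates an expected total variation $\Delta$. Mylonakis, Stavrou and Skoglund [1] applied it to a remote action $X$ with observations $\hat X$. For targets with $X-\hat X-Y$, they showed that one agent at rate $I(\hat X;Y)$ suffices. In their Remark 1 they suggest that, with finitely many agents, it is optimal to deactivate all but one. Agents can take turns, so individual rates can always be lowered, and the substance of the question is the sum rate.

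In this work we determine how far the sum rate of [1] can be improved, and more generally how much $M$ agents can gain over $L<M$ agents. The worst-case ratio of sum rates, over the targets covered by [1], is as follows.

| Alphabet size | Channel | Worst-case ratio |
|---|---|---|
| $k=2$ | arbitrary | at most $10/3$ |
| $k\ge3$ | arbitrary | $\infty$ |
| $k\ge3$ | entries $\ge\alpha$, with $0<\alpha<1/k$ | $\infty$ if $L\le k-2$; $\Theta_{k,\alpha}\big((M/L)^{(k-3)/2}\big)$ if $L\ge k-1$ |

The converses apply to arbitrary block codes. We do not claim that the constants are optimal.

The closest earlier converses are the outer bound of Wagner and Anantharam [5], which is our starting point, and Courtade's strong data processing bound [13]. The latter already yields a factor $2\ln2$ for perfect coordination of a uniform binary action seen through a binary symmetric channel. We know of no earlier bound that is uniform over binary channels, or of an earlier determination of the ratios above. The number $k-1$ is familiar from mixture models, since the $(k-1)$-th powers of $k$ distinct distributions are linearly independent [14]. We need a quantitative form of this fact that survives when the distributions nearly coincide. We also borrow ideas from Newton–Kergin interpolation [15], Bernoulli factories [16], the von Bahr–Esseen inequality [17] and secret sharing [18].

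Sections III and IV treat perfect coordination with finitely and infinitely many agents. Section V treats imperfect coordination.

## II. General Definitions

Logarithms are natural. The action $X\sim p_0$ and the observations $\hat X_1,\hat X_2,\dots$ take values in $\mathbb X=\{0,\dots,k-1\}$. Given $X=x$, the observations are i.i.d. with probability mass function (PMF) $W_x=W(\cdot|x)$. The whole collection is i.i.d. over time. The output alphabet $\mathbb Y$ is any finite set.

**Definition 1 (Markov target).** A target is a conditional PMF $q(y|x)$. It is *Markov* if $q(y|x)=\sum_zW(z|x)Q(y|z)$ for some channel $Q$. Its $\Delta$-neighborhood is $N_\Delta(q)=\{q':\|p_0q'-p_0q\|_{TV}\le\Delta\}$.

**Definition 2 (Minimum sum rate).** In a coordination code of length $n$, agent $l$ maps $\hat X_l^n$ to a message, and the decoder maps the $L$ messages to $Y^n$. Let $P_{X^n,Y^n}$ be the joint type. Then $R_L(\Delta)$ is the infimum of the sum rates of code sequences with
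$$\limsup_{n\to\infty}\mathbb E\|P_{X^n,Y^n}-p_0q\|_{TV}\le\Delta .$$
We write $R_L=R_L(0)$.

**Definition 3 (Scheme).** An $L$-agent *scheme* consists of finite random variables $T,U_1,\dots,U_L,Y$. The variable $T$ is independent of the action and the observations. Each $U_l$ is generated independently from $(\hat X_l,T)$, and $Y$ is generated from $(U_1,\dots,U_L,T)$. The values of $T$ are called *slots*. The *rate* of the scheme is $\sum_lI(\hat X_l;U_l|T)$, and its *cost* is
$$C=\sum_lI(\hat X_l;U_l|X,T).$$

**Lemma 1.** (a) If a scheme has $p_{Y|X}\in N_\Delta(q)$, then $R_L(\Delta)$ is at most its rate. (b) If $R_L(\Delta)<\infty$, some scheme has $p_{Y|X}\in N_\Delta(q)$ and $I(X;Y)+C\le R_L(\Delta)$.

*Proof.* This is standard, and (b) is a form of the bound in [5]. See Appendix B. ∎

Conditional independence gives $C\ge I(\hat X_1,\dots,\hat X_L;Y|X)$. Hence
$$R_1(\Delta)=\min\{I(\hat X;Y):X-\hat X-Y,\ p_{Y|X}\in N_\Delta(q)\}.\tag{1}$$
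This is the sum rate of [1, Theorems 1 and 3]. For a Markov target it is at most $\ln k$.

## III. Finite Number of Agents

In this section we compare two finite numbers of agents under perfect coordination.

**Definition 4 (Price of deactivation).** For $1\le L<M$ and $0\le\alpha<1/k$, let $\Gamma_{k,\alpha}(L,M)$ be the supremum of $R_L/R_M$ over all $p_0$, all channels $W$ with entries at least $\alpha$, and all Markov targets with $R_M>0$.

**Theorem 1.** Let $k\ge3$, $0<\alpha<1/k$ and $L<M$. If $L\le k-2$, then $\Gamma_{k,\alpha}(L,M)=\infty$. If $L\ge k-1$, then
$$c\left(\frac ML\right)^{(k-3)/2}\le\Gamma_{k,\alpha}(L,M)\le K\left(\frac ML\right)^{(k-3)/2},$$
where $c,K>0$ depend only on $k$ and $\alpha$.

*Proof.* See Appendix A. ∎

**Remark 1.** A slot of cost $r$ can give the output law a dependence of size about $r^{j/2}$ on the $j$-th order variations of the observation law. Per unit of rate this is $r^{j/2-1}$. For $j\ge3$ it therefore pays to have many agents speak together in rare bursts. On $k$ source letters, orders above $k-1$ can be removed by interpolation, which explains the exponent.

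The lower bound on the channel entries cannot be dropped.

**Theorem 2.** For every $k\ge3$ and $L\ge1$, there are instances with a binary Markov target in which $R_L\ge1/(5(L+1)^2)$ and $R_{L+1}$ is arbitrarily small. Hence $\Gamma_{k,0}(L,M)=\infty$ for all $M>L$.

*Proof.* See Appendix A. ∎

## IV. Infinite Number of Agents

We now let the number of agents grow.

**Definition 5 (Unlimited agents).** Let $R_\infty(\Delta)=\inf_LR_L(\Delta)$ and $R_\infty=R_\infty(0)$. Define $\Gamma_{k,\alpha}(L,\infty)$ accordingly.

**Theorem 3.** Let $k=2$. For every $p_0$, every $W$ and every Markov target $q$,
$$R_\infty\ge\min\Big\{I(X;Y)+\tfrac3{10}I(\hat X;Y|X):X-\hat X-Y,\ p_{X,Y}=p_0q\Big\}\ge\tfrac3{10}R_1 .$$

*Proof.* See Appendix A. ∎

**Remark 2.** Theorem 2 of [1] charges each of infinitely many agents the rate $I(\hat X;Y|X)$. By taking turns, $L$ agents need only $R_1/L$ each. For binary alphabets, Theorem 3 shows that $I(\hat X;Y|X)$ is instead, within a factor $10/3$, what all agents together must pay above $I(X;Y)$.

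**Remark 3.** Fix $0<\alpha<1/k$. By Theorems 1 and 3, the least $L$ with $\Gamma_{k,\alpha}(L,\infty)<\infty$ is one for $k=2$ and two for $k=3$. For $k\ge4$ there is no such $L$.

## V. Imperfect Empirical Coordination

### A. Bounds at every fidelity

**Theorem 4.** Let $q$ be Markov and $\Delta\ge0$.

(a) If $k\ge3$, all entries of $W$ are at least $\alpha>0$, and $k-1\le L<M$, then $R_L(\Delta)\le K(M/L)^{(k-3)/2}R_M(\Delta)$, where $K$ depends only on $k$ and $\alpha$.

(b) If $k=2$, then
$$R_\infty(\Delta)\ge\min\Big\{I(X;Y)+\tfrac3{10}I(\hat X;Y|X):X-\hat X-Y,\ p_{Y|X}\in N_\Delta(q)\Big\}\ge\tfrac3{10}R_1(\Delta).$$

*Proof.* Appendix A proves the upper bound of Theorem 1, and Theorem 3, in this generality. ∎

### B. Large alphabets

The examples behind Theorems 1 and 2 have weakly dependent targets. On large alphabets the gaps survive a constant tolerance, and the dependence on $L$ is essentially arbitrary.

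**Theorem 5.** Let $1=a_1\ge\dots\ge a_M\ge0$ and $\epsilon>0$. There are instances with a Markov target and arbitrarily large $k$, and a number $H\ge(\ln k)/(M+1)^2$, such that
$$|R_L(\Delta)-(a_L-\Delta)^+H|\le\epsilon H\qquad\text{for all }L\le M,\ 0\le\Delta\le1 .$$
If $a_L=0$, then $R_L$ stays bounded as $k$ grows.

*Proof.* See Appendix A. ∎

**Remark 4.** Take $a_1=\dots=a_L=1$ and $a_{L+1}=0$. Then the one-agent rate (1) is nearly optimal for $L$ agents. For fixed $\Delta<1-\epsilon$ it has order $\ln k$, the largest possible. One more agent achieves perfect coordination at a bounded sum rate.

## Appendix A: Proofs of the Theorems

For a slot $t$ of a scheme, let $\theta_t=\Pr(T=t)$ and $r_t=\sum_lI(\hat X_l;U_l|X,T=t)$. Thus $C=\sum_t\theta_tr_t$, and $r_t$ is at most $\ln k$ times the number of agents.

Let $f_{t,y}(w)$ be the probability that slot $t$ outputs $y$ when the observations are i.i.d. with PMF $w$. It is a polynomial in $w$ whose degree is at most the number of agents. A *direction* is a vector $h$ with zero sum and $\|h\|_1\le2$. We write $e_z$ for the point mass at $z$ and $w_0$ for the uniform PMF. The positive constants $c,K$ depend only on $k,\alpha$ and may change from line to line. Lemmas 2–4 are in Appendix B.

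### Proof of Theorem 4(a) and of the upper bound in Theorem 1

**Setup.** Take an $M$-agent scheme from Lemma 1(b), with output law $q'\in N_\Delta(q)$ and cost $C\le R_M(\Delta)$. Put
$$d=k-1,\qquad B=(M/L)^{d/2-1}C\ \ge C.$$
We show that $R_L(\Delta)\le KB$. Since $R_L(\Delta)\le\ln k$, we may assume that $B$ is below a small constant.

For $\varphi:\mathbb X\to\mathbb R$, define
$$\|\varphi\|=\min\Big\{\sum_{m=1}^Lm\|g_m\|_\infty:\ \varphi(x)=\sum_{m=1}^L\mathbb E[g_m(\hat X_1,\dots,\hat X_m)|X=x]\Big\}.$$
The representable functions form a space of dimension at most $k$. On that space this is a norm, and it dominates $\|\varphi\|_\infty$.

**Decomposition.** Call a slot *light* if $r_t\le1$. Define
$$a_y=\sum_{t\text{ light}}\theta_tf_{t,y}(w_0),\qquad b_y(z)=\sum_{t\text{ light}}\theta_tDf_{t,y}(w_0)[e_z-w_0],$$
$$\rho_y(x)=q'(y|x)-a_y-\mathbb E[b_y(\hat X)|X=x].$$
Markov's inequality gives the first statement below. Normalization gives the second. Cauchy–Schwarz and Lemma 2 with $j=1$ give the third, where $b_y=0$ if $a_y=0$:
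$$1-C\le\sum_ya_y\le1,\qquad\sum_yb_y(z)=0,\qquad\sum_y\frac{\|b_y\|_\infty^2}{a_y}\le KC.\tag{2}$$
We claim that
$$\sum_y\|\rho_y\|\le KB.\tag{3}$$

Fix numbers $|\sigma_y|\le1$ and let $f_t=\sum_y\sigma_yf_{t,y}$. By Lemma 2, for $j\le d$ the $j$-th directional derivatives of $f_t$ are at most $Kr_t^{j/2}$ on $\{w\ge\alpha/k\}$.

For a light slot, subtract from $f_t$ its affine Taylor polynomial at $w_0$. The remainder and its derivatives up to order $d$ are at most $Kr_t$. By Lemma 4 with $m=1$, its values at the points $W_x$ form a function of norm at most $Kr_t$.

For any other slot, take $m=\min\{\lceil r_t\rceil,\lfloor L/d\rfloor\}$. Then $1\le2r_t/m\le KM/L$. Lemma 4 applies to $f_t$ divided by $K(2r_t/m)^{d/2}$. So $x\mapsto f_t(W_x)$ has norm at most
$$Km(r_t/m)^{d/2}\le Kr_t(M/L)^{d/2-1}.$$

Averaging over slots gives $\|\sum_y\sigma_y\rho_y\|\le KB$. By Auerbach's lemma, the space has a basis of unit vectors whose coordinate functionals $\chi_i$ have norm one. Therefore
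$$\sum_y\|\rho_y\|\le\sum_i\sum_y|\chi_i(\rho_y)|\le k\max_\sigma\Big\|\sum_y\sigma_y\rho_y\Big\|,$$
which proves (3).

**Good and bad letters.** Call $y$ *good* if $a_y>0$, $\|b_y\|_\infty\le a_y/4$ and $\|\rho_y\|\le a_y/4$. A bad letter satisfies $a_y\le16\|b_y\|_\infty^2/a_y+4\|\rho_y\|$. Also $\|b_y\|_\infty\le a_y+\|b_y\|_\infty^2/a_y$ for every letter. So (2) and (3) give
$$\sum_{y\text{ bad}}\big(a_y+\|b_y\|_\infty+\max_xq'(y|x)\big)\le KB.\tag{4}$$
Let $\pi$ be the PMF on the good letters that is proportional to $a_y$. For small $B$ we have $a_y\le\pi_y\le2a_y$.

For a good letter, choose functions $g_{y,m}$ that attain $\|\rho_y\|$. Put $s_y=\sum_m\|g_{y,m}\|_\infty\le\|\rho_y\|$.

For a bad letter, let $Q$ be the channel of Definition 1 and put
$$\lambda_y=\min\Big\{1,\frac{\max_xq'(y|x)}{\min_xq(y|x)}\Big\},\qquad Q_y^*=\max_zQ(y|z),$$
with $\lambda_y=1$ if the denominator vanishes. Then $\lambda_yq(y|x)$ lies between $q'(y|x)$ and $q(y|x)$. Since $q(y|x)\ge\alpha Q_y^*$, we also have $\lambda_yQ_y^*\le\max_xq'(y|x)/\alpha$.

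**Scheme design.** The $L$-agent scheme has three kinds of slots.

1. Each bad $y$ has a slot of probability $\lambda_yQ_y^*$. Agent 1 sends its observation, and the decoder outputs $y$ with probability $Q(y|\hat X_1)/Q_y^*$.
2. Each good $y$ and each $m\le L$ have a slot of probability $2\|g_{y,m}\|_\infty$. The first $m$ agents send their observations, and the decoder outputs $y$ with probability $\frac12+g_{y,m}/(2\|g_{y,m}\|_\infty)$.

When the decoder does not output the letter of such a slot, it draws a letter from $\pi$. By (3) and (4), these slots have total probability $\tau\le KB$ and contribute at most $KB$ to the rate.

3. In the remaining slot, agent 1 sends the output of a channel $V$ into the good letters, and the decoder copies it. The channel is given by
$$(1-\tau)V(y|z)=a_y+b_y(z)-s_y-\pi_y\phi(z),$$
$$\phi(z)=\sum_{y\text{ good}}\big(a_y+b_y(z)-s_y\big)-(1-\tau).$$

By (2)–(4), $\|\phi\|_\infty\le KB$. For small $B$ we thus have $\|\phi\|_\infty\le1/4$ and $\tau\le1/2$. Hence $V$ is nonnegative, and it sums to one by the choice of $\phi$.

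**Performance analysis.** The rate of the last slot is at most the largest $\chi^2$ divergence of $V(\cdot|z)$ from $\pi$. That divergence is the variance of $V(y|z)/\pi_y$ under $\pi$. It is therefore at most
$$4\sum_{y\text{ good}}\frac{(b_y(z)-s_y)^2}{\pi_y}\le8\sum_y\frac{\|b_y\|_\infty^2}{a_y}+2\sum_{y\text{ good}}s_y\le KB.$$

Let $q''$ be the output law. For bad $y$ we have $q''(y|x)=\lambda_yq(y|x)$. For good $y$, the slots of the second kind contribute $\rho_y(x)+s_y$, apart from draws from $\pi$. Thus $q''(y|x)=q'(y|x)+\pi_y\kappa(x)$ for some function $\kappa$. Normalization forces
$$\kappa(x)=\sum_{y\text{ bad}}\big(q'(y|x)-q''(y|x)\big).$$

Fix $x$. On the bad letters, passing from $q'$ to $q''$ lowers the $\ell_1$ distance to $q$ by $\sum_{\text{bad}}|q'-q''|$. On the good letters it raises the distance by at most $|\kappa(x)|$, which is no larger. So $q''\in N_\Delta(q)$, and Lemma 1(a) finishes the proof. ∎

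### Proof of the lower bounds in Theorem 1

**Setup.** Let $X$ be uniform, and put $h=e_0-\frac12(e_1+e_2)$ and $h'=e_1-e_2$. Consider the channel and the target, with $Y\in\{-1,1\}$, given by
$$W_x=\bar w+\epsilon\min(x,j)\,h+\delta\,\mathbf 1\{x\ge j\}\,h',\qquad\mathbb E[Y|X=x]=2\delta\,\mathbf 1\{x\ge j\}.\tag{5}$$
Whenever $\bar w(1)=\bar w(2)$, the target is Markov: take $\mathbb E[Y|\hat X=z]=h'(z)$.

Here we choose $\bar w=w_0$ and $j=\min\{M,k-1\}\ge2$. We fix a small $\epsilon$ and then let $\delta\to0$. All entries of $W$ are then at least $\alpha$.

**Achievability for $M$ agents.** Form $j$ disjoint groups of $m=\lfloor M/j\rfloor$ agents. To group $i\in\{0,\dots,j-1\}$ apply the statistic of Lemma 3, with letter $0$ and $v_0=W(0|i)$. Let $g\in[-1,1]$ be the product of these statistics.

For $x<j$, the conditional mean of $g$ is zero. For $x\ge j$ it is a constant $\eta\ge(\epsilon\sqrt m/8)^j$, provided $\epsilon\le c/\sqrt M$.

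In a slot of probability $2\delta/\eta$, all agents send their observations and the decoder outputs a sign with mean $g$. Otherwise it outputs a fair sign. This gives the target, so
$$R_M\le K\delta\epsilon^{-j}M^{1-j/2}.\tag{6}$$

**Converse for $L$ agents.** Take a scheme from Lemma 1(b), and let $f_t=f_{t,1}-f_{t,-1}$. The $j$-th finite difference of $x\mapsto\mathbb E[Y|X=x]$ on $\{0,\dots,j\}$ equals $2\delta$.

By Lemma 2, replacing $W_j$ by $w_0+\epsilon jh$ changes $f_t$ by at most $K\delta\sqrt{r_t}$. After this replacement the points are equally spaced on a line. The finite difference of $f_t$ is then $\epsilon^j$ times an average of $D^jf_t[h,\dots,h]$. This vanishes if $L<j$, and in any case it is at most $K\epsilon^jr_t^{j/2}$. Using $r_t\le L\ln k$ and averaging over slots,
$$2\delta\le K\delta\sqrt C+K\epsilon^jL^{j/2-1}C\,\mathbf 1\{L\ge j\}.$$

If $L\le k-2$, then $L<j$. So $R_L\ge C\ge c$, while (6) tends to zero with $\delta$.

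If $L\ge k-1$, then $j=k-1$ and
$$R_L\ge c\min\{1,\delta\epsilon^{-j}L^{1-j/2}\}.$$
For small $\delta$, division by (6) gives $R_L/R_M\ge c(M/L)^{(k-3)/2}$. ∎

### Proof of Theorem 2

**Setup.** Use (5) with $j=2$ and $\bar w=\frac12(e_1+e_2)$, so that $W(0|x)=\epsilon\min(x,2)$. The $O(\cdot)$ terms below refer to $\epsilon\to0$ with $L$ fixed.

**Achievability for $L+1$ agents.** Each agent reports whether it observed the letter $0$. The sum rate tends to zero with $\epsilon$. Let $N$ count the positive reports. Put $g(0)=0$, $g(N)=1$ for $N\ge2$, and
$$g(1)=-\frac{\Pr(N\ge2|X=1)}{\Pr(N=1|X=1)}=O(\epsilon).$$
The conditional mean of $g(N)$ is zero for $x=0,1$. For $x\ge2$ it equals $L(L+1)\epsilon^2+O(\epsilon^3)$ and does not depend on $\delta$. Define $2\delta$ to be this value. A sign with mean $g(N)$ then has the target law.

**Converse for $L$ agents.** Take a scheme from Lemma 1(b), and let $f=\sum_t\theta_t(f_{t,1}-f_{t,-1})$. Conditioning on the number of zeros observed gives
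$$\varphi(s):=f(\bar w+sh)=\sum_{i=0}^Lg_i\binom Lis^i(1-s)^{L-i},\qquad|g_i|\le1 .$$
The target requires $\varphi(0)=\varphi(\epsilon)=0$. Hence $g_0=0$ and $g_1=O(\epsilon)$, and
$$\varphi(2\epsilon)=\varphi(2\epsilon)-2\varphi(\epsilon)\le L(L-1)\epsilon^2+O(\epsilon^3).$$
Since $f(W_2)=2\delta$, we get $f(W_2)-\varphi(2\epsilon)\ge2L\epsilon^2-O(\epsilon^3)$.

Lemma 2 with $A=\{1,2\}$ and $\gamma=1/4$ bounds the same difference by $8\delta\sqrt C$. Therefore $\sqrt C\ge1/(2(L+1))-O(\epsilon)$, which gives the claim for small $\epsilon$. ∎

### Proof of Theorems 3 and 4(b)

If $p_0$ is degenerate or $W_0=W_1$, both minima and $R_1(\Delta)$ are zero. Assume otherwise, so that $W$ is invertible. Fix $L$ and take a scheme from Lemma 1(b).

**Reduction to a Markov output law.** Consider all output laws in $N_\Delta(q)$ that arise by passing $Y$ through a further channel on $\mathbb Y$. Choose one, $q'$, that minimizes $I(X;Y)$, and absorb that channel into the scheme. The cost is unchanged and $I(X;Y)$ has not increased. We claim that $q'$ is Markov.

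This holds exactly when every vector $(q'(y|0),q'(y|1))$ lies in the cone spanned by the columns of $W$. That cone contains $(1,1)$. Suppose the vector of $y$ lies outside it, say with $q'(y|1)>q'(y|0)$. Some letter $y'$ satisfies the opposite strict inequality. Since $q$ is Markov, either $q'(y|1)>q(y|1)$ or $q'(y|0)<q(y|0)$.

In the first case, move a little mass from $y$ to $y'$ in row $1$. In the second, move a little from $y'$ to $y$ in row $0$. The distance to $q$ does not increase. The two new vectors have the same sum as the old ones and lie in the cone of the old ones, at least one in its interior. They therefore arise from a further channel, and $I(X;Y)$ strictly decreases. This contradiction proves the claim.

Let $\tilde Y$ satisfy $X-\hat X-\tilde Y$ and $p_{\tilde Y|X}=q'$. It remains to prove, for each $x$,
$$\tfrac3{10}I(\hat X;\tilde Y|X=x)\le\sum_lI(\hat X_l;U_l|X=x,T).\tag{7}$$

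**Likelihood ratios.** We may assume that $W_x$ has full support, as otherwise the left side of (7) is zero. The ratio $W(z|1-x)/W(z|x)$ takes two values $1-u$ and $1+v$, with $0<u\le1$ and $v>0$. For $-u\le t\le v$, put
$$F(t)=(u+t)\ln(1+t/u)+(v-t)\ln(1-t/v).$$
Let $U$ be generated from $\hat X$, and let $\ell=p(U|1-x)/p(U|x)$. Given $X=x$ and $U$, the observation with ratio $1+v$ has probability $(u+\ell-1)/(u+v)$. Hence
$$(u+v)\,I(\hat X;U|X=x)=\mathbb E[F(\ell-1)|X=x].\tag{8}$$
Put $s=uv/(u+v)\le1$. For $w>0$,
$$F'(w)=\ln\Big(1+\frac{w/s}{1-w/v}\Big),\qquad-F'(-w)=\ln\Big(1+\frac{w/s}{1-w/u}\Big).\tag{9}$$
Let $G$ be the even convex function on $\mathbb R$ with $G(0)=G'(0)=0$ and $G''(t)=1/(s+2|t|)$.

**First inequality.** We show that $G\ge\frac3{10}F$ on $[-u,v]$. Let $r=|t|/s$.

Suppose $r\le1$. The bound $\ln(1+\xi)\le\xi$ gives $F(t)\le sr^2$. The ratio $G(t)/t^2$ decreases in $|t|$, and $G(s)=s(3\ln3-2)/4>0.3s$. So $G(t)\ge0.3sr^2$.

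Suppose $r>1$. Replace $v$ or $u$ in (9) by $|t|$ and integrate. This gives
$$F(t)\le\frac{sr^2\ln r}{r-1}\le s(r\ln r+\sqrt r).$$
The inequality $G(sr)\ge0.3s(r\ln r+\sqrt r)$ holds at $r=1$. It persists for $r>1$, because
$$\frac{d}{dr}\frac{G(sr)}s=\tfrac12\ln(1+2r)\ge\tfrac12\ln3+\tfrac13\ln r\ge0.3\big(\ln r+\tfrac32\big).$$

**Second inequality.** For $\Lambda\ge0$ and $t\in[-u,v]$, we show that
$$G(\Lambda(1+t)-1)\le G(\Lambda-1)+\Lambda tG'(\Lambda-1)+\Lambda F(t).\tag{10}$$
The case $\Lambda=0$ is trivial. Otherwise put $\kappa=1/\Lambda-1$. The two sides agree to first order at $t=0$. The second derivative of the left side at $\tau$ is
$$\frac{\Lambda}{s(1+\kappa)+2|\tau-\kappa|}.$$
On an interval $[a,a+w]$ with $a>-1$, the denominator is at least $s(1+a)+2|\tau-\max(\kappa,a)|$, since $s\le1$. The integral of the resulting bound is largest when its peak is at the midpoint. So the integral of the second derivative is at most
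$$\Lambda\ln\Big(1+\frac w{s(1+a)}\Big).$$
By (9), this is at most $\Lambda F'(w)$ for $a=0$. It is at most $-\Lambda F'(-w)$ for $a=-w$, since $u\le1$. One more integration proves (10), with the endpoints following by continuity.

**Conclusion.** Condition on $X=x$. Given $T$, the likelihood ratios $\ell_l$ of the $U_l$ are independent with mean one. Put $\Lambda_l=\ell_1\cdots\ell_l$. Applying (10) successively gives
$$\mathbb EG(\Lambda_L-1)\le\sum_l\mathbb EF(\ell_l-1).$$
Moreover, $\mathbb E[\Lambda_L|Y]=q'(Y|1-x)/q'(Y|x)$, which has the same law as the likelihood ratio of $\tilde Y$. Jensen's inequality, the first inequality and (8) now give (7).

Averaging over $x$ yields $R_L(\Delta)\ge I(X;\tilde Y)+\frac3{10}I(\hat X;\tilde Y|X)$ for every $L$. The comparison with $R_1(\Delta)$ follows from (1). ∎

### Proof of Theorem 5

**Setup.** Let $\mathbb F$ be a field of size $s$, and let $\eta$ be the probability that $M$ independent uniform nonzero elements are distinct. Fix $s$ so that $1-\eta\le\epsilon/4$ and $1/s\le\epsilon/4$. Let $b$ be large and put $H=b\ln s$.

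The action is $X=(P_1,\dots,P_M)$, where $P_i$ is an independent uniform polynomial of degree at most $i$ with coefficients in $\mathbb F^b$. A *hint* is a triple $(I,J,\langle J,P_I(0)\rangle)$. Here $\Pr(I=i)=a_i-a_{i+1}$ with $a_{M+1}=0$, and $J$ is uniform on $\mathbb F^b\setminus\{0\}$, independently of $I$ and $X$.

Agent $l$ observes a uniform $\sigma_l\in\mathbb F\setminus\{0\}$, the shares $P_1(\sigma_l),\dots,P_M(\sigma_l)$, and its own hint, with independent indices $(I_l,J_l)$. The target is a hint with probability $\eta$ and an erasure otherwise. It is Markov. For large $b$, the action and the observation fit in a common alphabet with $\ln k\le(M+1)^2H$.

**Achievability.** Let $T$ be uniform on $\mathbb F^b\setminus\{0\}$. Each agent sends $\sigma_l$ and the $M$ scalars $\langle T,P_i(\sigma_l)\rangle$. Agent 1 also sends $I_1$. If $I_1\ge L$, it sends the rest of its hint with probability $(1-\Delta/a_L)^+$. The rate is at most $(a_L-\Delta)^+H+O(1)$, where the last term depends only on $M$ and $s$.

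The decoder erases on an event of probability $1-\eta$. This event depends only on the $\sigma_l$ and its own randomness, and contains all collisions among the $\sigma_l$. Outside it, the decoder acts as follows.

- If $I_1<L$, it interpolates and outputs $(I_1,T,\langle T,P_{I_1}(0)\rangle)$.
- If $I_1\ge L$, it outputs the hint of agent 1 when that was sent, and erases otherwise.

The output law is within $\Delta$ of the target.

**Converse.** Take a scheme from Lemma 1(b). With probability at least $\eta a_L-\Delta$, its output is a correct hint with $I\ge L$.

For $i\ge L$, the shares of $L$ agents are independent of $P_i(0)$. So if $I\ge L$ and $J$ lies outside the span of $J_1,\dots,J_L$, then $\langle J,P_I(0)\rangle$ is uniform given the observations. The output is then correct with probability $1/s$.

Let $E$ be the event that the output is not erased and $J$ lies in that span. We have shown that $\Pr(E)\ge\eta a_L-\Delta-1/s$. If $Y$ were independent of $J_1,\dots,J_L$, then $E$ would have probability at most $s^{L-b}$. By data processing,
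$$R_L(\Delta)\ge I(X;Y)+C\ge I(J_1,\dots,J_L;Y)\ge\Pr(E)(b-L)\ln s-\ln2 .$$
The two bounds prove the theorem for all large $b$. ∎

## Appendix B: Auxiliary Lemmas

*Proof of Lemma 1.* (a) Split the block among the slots. With unlimited common randomness, a memoryless channel with i.i.d. input can be simulated, with vanishing total variation error, at any rate above its mutual information [19]. Let each agent simulate its channel to $U_l$ in this way, with independent randomness. The errors add, so the joint type converges to $p_{X,Y}$ in expected total variation. Now fix the best realization of all the randomness.

(b) Let $U_l$ be the messages of a code. They are independent given $X^n$, so
$$\sum_lH(U_l)\ge I(X^n;Y^n)+\sum_lI(\hat X_l^n;U_l|X^n)\ge\sum_iI(X_i;Y_i)+\sum_{l,i}I(\hat X_{l,i};U_l|X^n).$$
Take a uniform time $J$ and put $T=(J,(X_i)_{i\ne J})$. The variables at time $J$ form a scheme whose $I(X;Y)+C$ is at most the sum rate. Its law $p_{X,Y}$ is the expected joint type, so convexity controls its distance to $p_0q$.

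Carathéodory's theorem, applied to each $U_l$ within each slot and then to $T$, bounds their alphabets in terms of $k$ and $|\mathbb Y|$ while preserving $p_{X,Y}$ and $C$. Compactness lets us pass to the limit. ∎

**Lemma 2 (Smoothness).** Fix a slot of cost $r$ with output probabilities $f_y(w)$. Let $A\subseteq\mathbb X$ and $\gamma>0$ satisfy $w(z)\ge\gamma$ and $W(z|x)\ge\gamma$ for all $z\in A$ and all $x$. For directions $h_1,\dots,h_j$ supported on $A$, write $D_y=D^jf_y(w)[h_1,\dots,h_j]$. Then
$$\Big(\sum_y|D_y|\Big)^2\le\sum_y\frac{D_y^2}{f_y(w)}\le j!\,(4r/\gamma^2)^j .$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, convexity lets us assume that each direction has the form $h=e_z-e_{z'}$ with $z,z'\in A$.

Let $V_l$ be the channel of agent $l$ in this slot. When the observations are i.i.d. with PMF $w$, the scores $\xi_l(h)=(hV_l)(U_l)/(wV_l)(U_l)$ are centered and independent across agents. They satisfy
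$$\mathbb E\xi_l(h)^2\le\frac2\gamma\sum_u\Big(\sqrt{V_l(u|z)}-\sqrt{V_l(u|z')}\Big)^2\le\frac4{\gamma^2}I(\hat X_l;U_l|X=x)$$
for every $x$. For the last step, keep only the terms $z$ and $z'$ of the mutual information. Then use $D(P\|P')\ge\|\sqrt P-\sqrt{P'}\|_2^2$ and the triangle inequality.

Differentiating the product law gives $D_y=\mathbb E[S\,\mathbf 1\{Y=y\}]$, where
$$S=\sum_{l_1,\dots,l_j\text{ distinct}}\ \prod_{i=1}^j\xi_{l_i}(h_i).$$
Hence $\sum_yD_y^2/f_y(w)\le\mathbb ES^2$. Terms with different sets of agents are orthogonal, and each set occurs $j!$ times. So $\mathbb ES^2\le j!\prod_i\sum_l\mathbb E\xi_l(h_i)^2$, which gives the claim. ∎

**Lemma 3 (Threshold statistic).** Let $\mathcal I=[\alpha,1-\alpha]$, $v_0\in\mathcal I$, $z\in\mathbb X$ and $m\ge1$. There is a statistic of $m$ observations, bounded by one, whose mean under i.i.d. $w$ is $\beta(w(z))$. Here $\beta$ is an increasing polynomial on $[0,1]$ with $\beta(v_0)=0$. On $\mathcal I$ it satisfies $|\beta^{(j)}|\le Km^{j/2}$ for $j\le k$, and $\beta'(v)\ge\sqrt m/8$ for $|v-v_0|\le c/\sqrt m$.

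*Proof.* Let $i$ be a mode of $\mathrm{Bin}(m-1,v_0)$. By Chebyshev's inequality, at most $3\sqrt m$ integers carry probability at least $3/4$. So the mode has probability at least $1/(4\sqrt m)$.

Take the indicator that $z$ occurs more than $i$ times, and subtract its mean at $v_0$. Then $\beta'(v)=m\Pr(\mathrm{Bin}(m-1,v)=i)$, so $\beta'(v_0)\ge\sqrt m/4$. The orthogonality computation of Lemma 2, with Bernoulli scores, gives
$$|\beta^{(j)}(v)|\le\sqrt{j!}\,\Big(\frac m{v(1-v)}\Big)^{j/2}.$$
The case $j=2$ gives the bound on $\beta'$ near $v_0$. ∎

**Lemma 4 (Interpolation).** Let all entries of $W$ be at least $\alpha$, and let $d=k-1$ and $m\ge1$. Let $f$ be a polynomial whose $j$-th directional derivatives are bounded by $m^{j/2}$ for $0\le j\le d$, on the PMFs $w\ge\alpha/k$. Then there is a function $g$ of $dm$ observations with $\|g\|_\infty\le K$ and $\mathbb E[g|X=x]=f(W_x)$ for all $x$.

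*Proof.* Extend $f$ to the box $\mathcal I^k$ by $F(v)=f(v/\|v\|_1)$. The partial derivatives of $F$ of order $j\le d$ are at most $Km^{j/2}$. It therefore suffices to prove the following statement for $0\le j\le d$.

*If a smooth $F$ on $\mathcal I^k$ has partial derivatives of each order $i\le j$ bounded by $m^{i/2}$, then its values at any $j+1$ rows of $W$ are the conditional means of a statistic of $jm$ observations bounded by $K$.*

For $j=0$, use a constant. For $j\ge1$, let $\bar v$ be one of the chosen rows. Changing one coordinate at a time, write
$$F(v)=F(\bar v)+\sum_zH_z(v),$$
where $H_z$ vanishes on $\{v_z=\bar v_z\}$ and obeys twice the derivative bounds of $F$. Let $\beta_z$ come from Lemma 3 with $v_0=\bar v_z$, and put $F_z(v)=H_z(v)/\beta_z(v_z)$.

We claim that the derivatives of $F_z$ of order $i\le j-1$ are at most $Km^{i/2}$. Rescale all variables by $\sqrt m$, so that the given bounds become constants.

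- At distance more than $c$ from the hyperplane $v_z=\bar v_z$, monotonicity gives $|\beta_z|\ge c/8$. The quotient rule applies.
- Within distance $c$, divide both $H_z$ and $\beta_z$ by the signed distance to the hyperplane. Each quotient is an average of a first derivative, so it has $j-1$ bounded derivatives. The second quotient is at least $1/8$, and the quotient rule applies again.

By induction, a bounded statistic $g_z$ of $(j-1)m$ observations represents $F_z$ at the other $j$ rows. Let $\psi_z$ be the statistic of Lemma 3 on $m$ further observations, and put
$$g=F(\bar v)+\sum_z\psi_zg_z .$$
Conditional independence gives the correct mean at those $j$ rows. At $\bar v$ every $\psi_z$ has mean zero, so the mean is $F(\bar v)$. ∎
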